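# M-STATIONARITY WITHOUT NONDEGENERACY IN BILEVEL OPTIMIZATION WITH REDUCIBLE CONIC AND NONSMOOTH LOWER LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationarity conditions for the KKT reformulation of a bilevel program are usually derived under lower-level nondegeneracy, or under a qualification condition on a system containing the lower-level multipliers. We remove these requirements for convex lower-level problems that satisfy Robinson's condition and are composed of $\mathcal C^2$ maps and a reducible convex function. This covers semidefinite and second-order cone constraints, sums of Euclidean norms, the nuclear norm, and any closed convex cone at its vertex. Every local solution satisfies, at some lower-level multiplier, a Fritz John form of M-stationarity whose nontriviality does not involve the multiplier of the complementarity constraint. The solution is M-stationary if, in addition, the lower level has uniform quadratic growth and the upper-level constraints are affine, or $\mathcal C^2$ with the Mangasarian–Fromovitz condition. Upper-level functions enter through their Clarke subdifferentials. The proof combines Kakutani's theorem with facial reduction. Examples show that the multiplier cannot be prescribed, that the result implies Brouwer's theorem, and that reducibility cannot be dropped even for $\mathcal C^1$ semialgebraic convex data.

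**Key words.** nonsmooth bilevel optimization, conic programming, M-stationarity, coderivative, degenerate multipliers, facial reduction

**AMS subject classifications.** 49J53, 90C22, 90C31, 90C33, 90C46

## 1. Introduction.

We study the optimistic bilevel program $(P)$:

$$\min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\},\qquad S(x):=\arg\min_y\psi(x,y). \tag{1.1}$$

Here $X:=\{x\in\mathbb R^n\mid G_j(x)\le0,\ j\in I\}$ with $I$ finite, and $\psi:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ includes the lower-level constraints. We write $z=(x,y)$ and make three assumptions at a feasible point $\bar z=(\bar x,\bar y)$ where $\psi$ is finite.

- **(A1)** $F$ and the $G_j$ are locally Lipschitz, and $\psi(x,\cdot)$ is lower semicontinuous and convex for $x\in X$.
- **(A2)** Near $\bar z$ we have $\psi=f+h\circ g$. The maps $f,g$ are $\mathcal C^2$, and $h$ is lower semicontinuous, convex, and *reducible* at $\bar w:=g(\bar z)$ (Definition 2.1).
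- **(A3)** Robinson's condition holds: $N_{\operatorname{dom}h}(\bar w)\cap\ker\nabla_yg(\bar z)^\top=\{0\}$.

Assumption (A2) covers nonlinear, second-order cone and semidefinite programs, as well as total variation and nuclear norm models. For convex inequality or semidefinite constraints, (A3) is Slater's condition. It is automatic when $h$ is finite.

With $\mathcal L(z,u):=\nabla_yf(z)+\nabla_yg(z)^\top u$, the KKT reformulation of $(P)$ is

$$\min_{z,u}\{F(z)\mid x\in X,\ \mathcal L(z,u)=0,\ u\in\partial h(g(z))\}. \tag{1.2}$$

By (A3), the multiplier set $\Lambda:=\{u\in\partial h(\bar w)\mid\mathcal L(\bar z,u)=0\}$ is nonempty and compact. The usual stationarity concept for (1.2) uses the second-order subdifferential $\partial^2h$, recalled in Section 2. The symbol $\bar\partial$ denotes Clarke's subdifferential.

**DEFINITION 1.1** (M-stationarity). *The point $\bar z$ is* M-STATIONARY AT $u\in\Lambda$ *if some $(\alpha,\beta,\gamma)$ satisfies the following system with $\kappa=1$:*

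$$0\in\kappa\,\bar\partial F(\bar z)+\sum_{j\in I}\alpha_j\big(\bar\partial G_j(\bar x)\times\{0\}\big)+\nabla_z\mathcal L(\bar z,u)^\top\gamma+\nabla g(\bar z)^\top\beta, \tag{1.3}$$

$$\beta\in\partial^2h(\bar w|u)\big(\nabla_yg(\bar z)\gamma\big), \tag{1.4}$$

$$\alpha_j\ge0,\quad\alpha_jG_j(\bar x)=0\quad(j\in I). \tag{1.5}$$

For semidefinite and second-order cone constraints, explicit forms of (1.4) can be found in [10, 25].

There are two established routes to these conditions. The first assumes lower-level nondegeneracy, which makes $\Lambda$ a singleton; see [17, 19] for conic problems. The second imposes calmness, or the absence of abnormal multipliers, on (1.2) itself [10, 25]. For nonsmooth data, Dempe and Zemkoho [9] follow the second route, and they need a further qualification condition to split the coderivative of the lower-level Lagrangian into separate terms.

Both routes run into difficulties when the multiplier is not unique. Problems $(P)$ and (1.2) may then have different local solutions [8]. Calmness of the multiplier-free formulation, as used in [24], need not pass to (1.2); see [1, 2]. Gfrerer and Ye [12] give a smooth example in which even the Guignard condition tailored to (1.2) fails at every multiplier.

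The closest earlier result is [13]. It gives a necessary condition of a different form for finitely many smooth constraints that do not depend on $x$, under a 2-nondegeneracy assumption. For degenerate conic systems, graphical derivatives are computed in [11]. M-stationarity systems for particular total variation models appear in [6, 7]. Conic KKT reformulations are also used in general modelling tools [26]. This leaves a basic question: does a solution of $(P)$ satisfy the stationarity conditions of (1.2) when no qualification condition for (1.2) is available?

We show that it does, provided the multiplier is suitably chosen. Under (A1)–(A3), every local solution satisfies (1.3)–(1.5) for some $u\in\Lambda$ with $(\kappa,\alpha,\gamma)\ne0$ (Theorem 5.1). It matters that $\beta$ is absent from this nontriviality condition. The ordinary Fritz John rule includes $\beta$, and it is vacuous as soon as the gradients of the active lower-level constraints are linearly dependent.

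We obtain $\kappa=1$ (Theorem 5.2) under two more assumptions, neither of which involves lower-level multipliers.

- **(A4)** The $G_j$ are $\mathcal C^2$, and some $d_0$ satisfies $\nabla G_j(\bar x)d_0\le0$ for all active $j$, strictly if $G_j$ is not affine.
- **(A5)** There is $\sigma>0$ such that, for all $z\in\operatorname{dom}\psi$ near $\bar z$ with $x\in X$, we have $S(x)\neq\emptyset$ and $\psi(z)\ge\min\psi(x,\cdot)+\sigma\operatorname{dist}(y,S(x))^2$.

For example, let $X$ be a polyhedron, and let the lower level be a convex semidefinite program with $\mathcal C^2$ data, a uniformly strongly convex objective, and a Slater point. Then every local solution is M-stationary at some multiplier. Strict complementarity and rank conditions are not required, and the constraints may depend on $x$.

The proof has to overcome two obstacles. First, a descent direction computed for one multiplier may lead the follower to another multiplier. We make the two agree by a fixed point argument. Second, linear images of nonpolyhedral cones need not be closed, so approximate multipliers $\beta$ could diverge. We use only a special family of limiting normals, for which facial reduction gives a bound.

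Several ingredients have precedents. Fixed point proofs of multiplier rules appear in [14, 23]. Harder [15] used the Poincaré–Miranda theorem to sharpen M-stationarity for ordinary complementarity constraints, and for orthants our family of normals is of that kind. Facial reduction is due to Borwein and Wolkowicz [4]. Lemma 4.1 is related to the tangent cone formulas of [11, 12].

Section 2 collects the tools, and Section 3 studies the special normals. Section 4 contains the fixed point argument, and Section 5 the optimality conditions. Section 6 treats the nonsmooth inequality format of [9]. Section 7 shows the limits of the results.

## 2. Basic tools from variational analysis.

We write $\mathbb B$ for the closed unit ball and $K^\circ$ for the polar of a cone $K$. For a nonempty closed convex set $D$, the projection onto $D$ is $\Pi_D$ and the support function is $\sigma_D$. Thus $\partial\sigma_D(w)$ is the set of maximizers of $\langle\cdot,w\rangle$ over $D$.

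For a closed set $A$, the contingent, regular normal and limiting normal cones are $T_A$, $\widehat N_A$ and $N_A$. By [21, Proposition 6.27(a)],

$$N_{T_A(\omega)}(0)\subseteq N_A(\omega)\qquad(\omega\in A). \tag{2.1}$$

The coderivative of a set-valued map $\Psi$ is

$$D^*\Psi(z|v)(\gamma):=\{\xi\mid(\xi,-\gamma)\in N_{\operatorname{gph}\Psi}(z,v)\}.$$

The regular coderivative $\widehat D^*$ uses $\widehat N$ in place of $N$. We put $\partial^2h:=D^*(\partial h)$.

Clarke's generalized Jacobian $\bar\partial\Phi(0)$ of a locally Lipschitz map is compact and convex. By [5, Section 2.6],

$$\operatorname{dist}\big(\Phi(\omega)-\Phi(0),\ \bar\partial\Phi(0)\,\omega\big)=o(\|\omega\|),\qquad\bar\partial\Phi(0)^\top\mu=\bar\partial\langle\mu,\Phi\rangle(0). \tag{2.2}$$

We also need the full-rank chain rule [18, Theorem 3.1], together with the rule for a smooth summand [16, Theorem 1.62]. Let $\vartheta=a+\sigma_D\circ c$ near $\bar z$, where $a,c$ are $\mathcal C^2$, $c(\bar z)=0$, and $\nabla_yc(\bar z)$ is onto. Then $\partial_y\vartheta(\bar z)$ consists of the vectors $t=\nabla_y(a+\langle\lambda,c\rangle)(\bar z)$ with $\lambda\in D$, and

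$$D^*(\partial_y\vartheta)(\bar z|t)(\gamma)=\nabla^2(a+\langle\lambda,c\rangle)(\bar z)(0,\gamma)+\nabla c(\bar z)^\top\partial^2\sigma_D(0|\lambda)\big(\nabla_yc(\bar z)\gamma\big). \tag{2.3}$$

The variable $x$ may be absent here.

**DEFINITION 2.1** (reducible functions). *A function $h$ is* REDUCIBLE *at $\bar w$ if $h=h_0+\sigma_D\circ\Theta$ near $\bar w$. Here $D$ is any nonempty closed convex set, $h_0$ and $\Theta$ are $\mathcal C^2$, $\Theta(\bar w)=0$, and $\nabla\Theta(\bar w)$ is onto.*

This is a full-rank version of Shapiro's decomposability [22]. Every closed sublinear function is reducible at the origin. The following are reducible at every point of their domains:

- polyhedral convex functions, the Euclidean norm, and the largest eigenvalue;
- indicators of $\mathcal C^2$-cone reducible sets, including the second-order and semidefinite cones [3, Section 3.4.4];
- the nuclear norm;
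- separable sums of reducible functions.

For the nuclear norm at a matrix of rank $r$, take $h_0$ to be the sum of the $r$ largest singular values and $\Theta(W)=U(W)^\top WV(W)$. Here $U(W)$ and $V(W)$ are analytic orthonormal bases of the remaining singular subspaces.

The rank condition concerns $h$ alone, and none is placed on $g$. Thus $\sum_i\|K_i(x)y\|$ satisfies (A2) for arbitrary $\mathcal C^2$ matrix functions $K_i$.

## 3. A special family of limiting normals.

For a closed convex cone $K$, define

$$\mathcal Z(K):=\operatorname{cl}\bigcup_{b\in K}N_K(b)\times T_K(b).$$

Every $(\eta,r)\in\mathcal Z(K)$ satisfies

$$\eta\in K^\circ,\qquad\langle\eta,r\rangle\le0,\qquad(\eta,\tau r)\in\mathcal Z(K)\ \text{ for all }\tau\ge0. \tag{3.1}$$

The first lemma shows that a linear functional outside $\mathcal Z(K)$ has ascent directions in the nonconvex cone $\operatorname{gph}N_K$, and that these can be selected by a convex-valued map.

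**LEMMA 3.1** (selection of ascent directions). *The map*

$$\Xi_K(p,q):=\big\{\xi\in N_K(\Pi_Kp)\ \big|\ \|\xi\|\le\|q\|,\ \ \langle p,\Pi_Kp\rangle+\langle q,\xi\rangle\ge\operatorname{dist}\big((p,q),\mathcal Z(K)\big)^2\big\}$$

*has a closed graph and nonempty compact convex values.*

*Proof.* Only nonemptiness needs an argument. Put $\Delta:=\Pi_Kp$ and $\xi:=\Pi_{N_K(\Delta)}q$. By Moreau's decomposition,

$$(p-\Delta,\ q-\xi)\in N_K(\Delta)\times T_K(\Delta),\qquad\langle p,\Delta\rangle+\langle q,\xi\rangle=\|\Delta\|^2+\|\xi\|^2.$$

Hence $\xi\in\Xi_K(p,q)$. $\square$

**LEMMA 3.2** (faces produce limiting normals). *Let $D$ be closed and convex, let $\lambda\in D$, and let $Q$ be a nonempty face of $N_D(\lambda)$. Then $\mathcal Z(Q)\subseteq N_{\operatorname{gph}\partial\sigma_D}(0,\lambda)$.*

*Proof.* Write $\mathcal N(K):=N_{\operatorname{gph}N_K}(0,0)$, and let $\Pi_t$ be the projection onto $(D-\lambda)/t$. The set $(\operatorname{gph}\partial\sigma_D-(0,\lambda))/t$ consists of all pairs $(e-\Pi_te,\Pi_te)$. As $t\downarrow0$, the sets $(D-\lambda)/t$ increase to a dense subset of $T_D(\lambda)$. So $\Pi_t$ converges locally uniformly to the projection onto $T_D(\lambda)$.

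By Moreau's decomposition, the tangent cone to $\operatorname{gph}\partial\sigma_D$ at $(0,\lambda)$ is therefore $\operatorname{gph}N_{N_D(\lambda)}$. From (2.1) we get

$$\mathcal N(N_D(\lambda))\subseteq N_{\operatorname{gph}\partial\sigma_D}(0,\lambda). \tag{3.2}$$

Now let $K$ be a closed convex cone and $e\in K^\circ$. Apply (3.2) to the set $K^\circ$ at the point $te$, and let $t\downarrow0$. This gives $\mathcal N(K\cap e^\perp)\subseteq\mathcal N(K)$. Every proper face of $K$ is a face of some $K\cap e^\perp$ of lower dimension [20, Theorem 11.6]. Induction on the dimension yields $\mathcal N(Q)\subseteq\mathcal N(N_D(\lambda))$.

It remains to show that $\mathcal Z(Q)\subseteq\mathcal N(Q)$. Let $b,b''\in Q$, $\eta\in N_Q(b)$, and $r=\tau(b''-b)$ with $\tau\ge0$. For $(b',e')\in\operatorname{gph}N_Q$,

$$\langle\eta,b'-b\rangle+\langle r,e'\rangle\le\tau\langle b''-b',e'\rangle+\tau\langle b'-b,e'\rangle\le\tau\|b'-b\|\,\|e'\|.$$

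Taking closures gives $N_Q(b)\times T_Q(b)\subseteq\widehat N_{\operatorname{gph}N_Q}(b,0)$. The left side does not change when $b$ is replaced by $tb$ with $t>0$. Letting $t\downarrow0$ and using that $\mathcal N(Q)$ is closed finishes the proof. $\square$

The next lemma is what gives exact multipliers in the nonpolyhedral case. It has no qualification condition.

**LEMMA 3.3** (exact lifting through a linear map). *Let $K$ be a closed convex cone, $P$ a polyhedral cone, $J$ a linear map, and $\mathcal K:=P\cap J^{-1}K$. There is a nonempty face $Q$ of $K$ such that every $(p,q)\in\mathcal Z(\mathcal K)$ admits $\eta$ with*

$$p\in J^\top\eta+P^\circ,\qquad(\eta,Jq)\in\mathcal Z(Q).$$

*Proof.* Take $\Delta_0\in\operatorname{ri}\mathcal K$, and let $Q$ be the face of $K$ with $J\Delta_0\in\operatorname{ri}Q$. Since $J\Delta_0\in\operatorname{ri}J\mathcal K$, we have $J\mathcal K\subseteq Q$ by [20, Theorem 18.1]. Hence $\mathcal K=P\cap J^{-1}Q$. Because $P$ is polyhedral, $\Delta_0\in P$, and $J\Delta_0\in\operatorname{ri}Q$, the convex calculus rules [20, Theorems 6.7, 23.8, 23.9] give

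$$N_{\mathcal K}(\Delta)=J^\top N_Q(J\Delta)+N_P(\Delta)\qquad(\Delta\in\mathcal K).$$

Let $(p_k,q_k)\in N_{\mathcal K}(\Delta_k)\times T_{\mathcal K}(\Delta_k)$ converge to $(p,q)$. Then $Jq_k\in T_Q(J\Delta_k)$. With $L:=\operatorname{span}Q$, we can write

$$p_k=J^\top(\eta_k'+\eta_k'')+e_k,\qquad\eta_k'\in N_Q(J\Delta_k)\cap L,\quad\eta''_k\in L^\perp,\quad e_k\in P^\circ.$$

Choose $\varepsilon>0$ with $J\Delta_0+\varepsilon(\mathbb B\cap L)\subseteq Q$. Since $\eta_k'\in Q^\circ$,

$$\varepsilon\|\eta_k'\|\le-\langle\eta_k',J\Delta_0\rangle=\langle e_k-p_k,\Delta_0\rangle\le-\langle p_k,\Delta_0\rangle.$$

So $\eta_k'\to\eta'$ along a subsequence. The vectors $p_k-J^\top\eta_k'$ lie in $J^\top L^\perp+P^\circ$, which is polyhedral and hence closed. Therefore $p\in J^\top(\eta'+\eta'')+P^\circ$ for some $\eta''\in L^\perp$. Since $\eta_k'+\eta''\in N_Q(J\Delta_k)$, the vector $\eta:=\eta'+\eta''$ has the required properties. $\square$

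## 4. The parametric lower-level problem.

Assume (A1)–(A3), and translate so that $\bar z=0$. With $a:=f+h_0\circ g$ and $c:=\Theta\circ g$, we have $\psi=a+\sigma_D\circ c$ near $0$ and $c(0)=0$. Put

$$\mathcal R(z,\lambda):=\nabla_y(a+\langle\lambda,c\rangle)(z),\qquad H_\lambda:=\nabla_z\mathcal R(0,\lambda),\qquad J:=\nabla c(0),\qquad B:=\nabla_yc(0).$$

The affine map $\lambda\mapsto u:=\nabla h_0(\bar w)+\nabla\Theta(\bar w)^\top\lambda$ is a bijection from $\Lambda_0:=\{\lambda\in D\mid\mathcal R(0,\lambda)=0\}$ onto $\Lambda$. So $\Lambda_0$ is nonempty and compact. This is the only use of (A3) in this section.

We treat two choices of a set $X_0$ together.

- If $X_0=\mathbb R^n$, put $T:=\mathbb R^n$ and $\chi(d):=d$.
- If $X_0=X$, assume (A4). Put $T:=\{d\mid\nabla G_j(0)d\le0\text{ for active }j\}$ and $\chi(d):=d+\tau_0\|d\|^2d_0$, with $\tau_0$ a large constant.

In both cases $T$ is a polyhedral cone, $\chi$ is continuous, and $\chi(d)=d+O(\|d\|^2)$. By Taylor's formula, $\chi(d)\in X_0$ for all small $d\in T$.

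For $z$ near $0$, consider the perturbed KKT set

$$\Omega:=\big\{(z,\mathcal R(z,\lambda))\mid x\in X_0,\ \lambda\in\partial\sigma_D(c(z))\big\}.$$

If $\lambda\in\partial\sigma_D(c(z))$, the smooth function $a+\langle\lambda,c\rangle$ is a local minorant of $\psi$ that agrees with $\psi$ at $z$. By convexity of $\psi(x,\cdot)$,

$$(z,v)\in\Omega,\ x\in X\quad\Longrightarrow\quad v\in\partial_y\psi(z). \tag{4.1}$$

Fix $\lambda^*\in\operatorname{ri}\Lambda_0$ and $R>\max_{\lambda\in\Lambda_0}\|\lambda\|$. Put $D_R:=D\cap R\mathbb B$ and

$$\mathcal K:=\{\Delta=(\Delta^x,\Delta^y)\mid\Delta^x\in T,\ J\Delta\in N_D(\lambda^*)\}.$$

A linear function maximized over $\Lambda_0$ at $\lambda^*$ is constant on $\Lambda_0$. Hence, for every $\lambda\in\Lambda_0$,

$$B^\top(\lambda-\lambda^*)=0,\qquad N_D(\lambda^*)=N_D(\lambda)\cap(\lambda-\lambda^*)^\perp. \tag{4.2}$$

In particular, $N_D(\lambda^*)$ is a face of $N_D(\lambda)$.

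The next lemma turns elements of $\operatorname{gph}N_{\mathcal K}$ into points of $\Omega$.

**LEMMA 4.1** (realization of tangent directions). *Let $s_k\downarrow0$, let $(\Delta_k,\xi_k)\to(\Delta,\xi)$ in $\operatorname{gph}N_{\mathcal K}$, and let $\lambda_k\to\lambda$ in $D_R$. Define*

$$\delta_k:=s_k^{-1}\mathcal R(0,\lambda_k)-\xi_k^y,\qquad z_k:=\big(\chi(s_k\Delta_k^x),\ s_k(\Delta_k^y-\Pi_{\mathbb B}\delta_k)\big),\qquad\omega_k:=(z_k,\mathcal R(z_k,\lambda_k)). \tag{4.3}$$

*Suppose that $\lambda_k$ maximizes $\langle\cdot,c(z_k)\rangle$ over $D_R$. Then $\lambda\in\Lambda_0$, $\omega_k\in\Omega$ for large $k$, and*

$$\omega_k/s_k\to(\Delta,\ H_\lambda\Delta+\xi^y).$$

*Proof.* For some constant $\ell_0$,

$$\|c(z_k)-s_k(J\Delta_k-B\,\Pi_{\mathbb B}\delta_k)\|\le\ell_0s_k^2.$$

We also have $\langle\lambda_k-\lambda^*,J\Delta_k\rangle\le0$ and $B^\top(\lambda_k-\lambda^*)=\mathcal R(0,\lambda_k)=s_k(\delta_k+\xi_k^y)$. Insert these relations into $\langle\lambda_k-\lambda',c(z_k)\rangle\ge0$ and divide by $s_k^2$. Since $\langle\delta,\Pi_{\mathbb B}\delta\rangle=\min\{\|\delta\|,\|\delta\|^2\}$, every $\lambda'\in D_R$ satisfies

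$$\min\{\|\delta_k\|,\|\delta_k\|^2\}\le-\frac{\langle\lambda'-\lambda^*,J\Delta_k\rangle}{s_k}+\Big\|\frac{B^\top(\lambda'-\lambda^*)}{s_k}-\xi_k^y\Big\|+\ell_0\|\lambda_k-\lambda'\|. \tag{4.4}$$

Taking $\lambda'=\lambda^*$ shows that $\delta_k$ is bounded. Hence $\mathcal R(0,\lambda_k)\to0$, and so $\lambda\in\Lambda_0$.

Since $N_D(\lambda^*)=N_{D_R}(\lambda^*)$, the bipolar theorem gives

$$\mathcal K^\circ=\operatorname{cl}\big(J^\top\operatorname{cone}(D_R-\lambda^*)+T^\circ\times\{0\}\big).$$

Given $\varepsilon>0$, choose $\tau\ge0$, $\lambda^1\in D_R$ and $e\in T^\circ$ such that $\xi':=\tau J^\top(\lambda^1-\lambda^*)$ satisfies $\|\xi-\xi'-(e,0)\|\le\varepsilon$. From $\langle\xi,\Delta\rangle=0$ and $\langle e,\Delta^x\rangle\le0$ we get $-\langle\xi',\Delta\rangle\le\varepsilon\|\Delta\|$.

Now use (4.4) with $\lambda':=\lambda+\tau s_k(\lambda^1-\lambda)$, which lies in $D_R$ for large $k$. We have

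$$\lambda'-\lambda^*=(1-\tau s_k)(\lambda-\lambda^*)+\tau s_k(\lambda^1-\lambda^*).$$

By (4.2), the first summand does not contribute to the first two terms on the right of (4.4). The right side therefore equals

$$-\langle\xi',\Delta_k\rangle+\|(\xi')^y-\xi_k^y\|+\ell_0\|\lambda_k-\lambda'\|.$$

Its limit is at most $\varepsilon(\|\Delta\|+1)$. As $\varepsilon$ was arbitrary, $\delta_k\to0$.

It follows that $z_k/s_k\to\Delta$ and $\mathcal R(0,\lambda_k)/s_k\to\xi^y$. The expansion $\mathcal R(z_k,\lambda_k)=\mathcal R(0,\lambda_k)+H_{\lambda_k}z_k+o(s_k)$ gives the stated limit. Finally, $\|\lambda_k\|<R$ for large $k$. Then $\lambda_k$ maximizes $\langle\cdot,c(z_k)\rangle$ over all of $D$, so $\omega_k\in\Omega$. $\square$

The multiplier $\lambda$ in Lemma 4.1 depends on the direction, while the direction supplied by Lemma 3.1 depends on $\lambda$. We now find both at once.

**THEOREM 4.2** (multiplier rule on the perturbed KKT set). *In the setting of this section, let $\Phi:\mathbb R^{n+m}\times\mathbb R^m\to\mathbb R^l$ be locally Lipschitz with $\Phi(0)=0$, and let $C\subseteq\mathbb R^l$ be a closed convex cone. Suppose there are a neighborhood $W$ of $0$ and a sequence $b_k\to0$ with*

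$$\Phi(\omega)+b_k\notin C\qquad\text{for all }\omega\in\Omega\cap W\text{ and all }k. \tag{4.5}$$

*Then there exist a unit vector $\mu\in C^\circ$, a pair $(\zeta,\gamma)\in\bar\partial\langle\mu,\Phi\rangle(0)$, a multiplier $\lambda\in\Lambda_0$, a face $Q$ of $N_D(\lambda)$, and a vector $\eta$ such that*

$$0\in\zeta+H_\lambda^\top\gamma+J^\top\eta+T^\circ\times\{0\},\qquad(\eta,-B\gamma)\in\mathcal Z(Q). \tag{4.6}$$

*Consequently, some $u\in\Lambda$ and $\beta$ satisfy (1.4) and*

$$0\in\zeta+\nabla_z\mathcal L(0,u)^\top\gamma+\nabla g(0)^\top\beta+T^\circ\times\{0\}. \tag{4.7}$$

*Proof.* Since $0\in\Omega$, we have $b_k\ne0$. Fix a large $k$ and put $s_k:=\|b_k\|^{1/2}$. Let $\rho$ bound the norms of the matrices in $\bar\partial\Phi(0)$, and consider the compact convex set

$$\mathcal V:=D_R\times(C^\circ\cap\mathbb B)\times\bar\partial\Phi(0)\times\rho\mathbb B.$$

For $(\lambda,\mu,M,\xi)\in\mathcal V$, put

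$$(\zeta,\gamma):=M^\top\mu,\qquad p:=-(\zeta+H_\lambda^\top\gamma),\qquad q:=-(0,\gamma),\qquad\Delta:=\Pi_{\mathcal K}p.$$

Define $z$ and $\omega$ from $(s_k,\Delta,\xi,\lambda)$ by the formulas (4.3). We have $z=O(s_k)$ uniformly on $\mathcal V$, so all these quantities are well defined and continuous.

Assign to $(\lambda,\mu,M,\xi)$ the product of the four sets

$$\operatorname*{argmax}_{\lambda'\in D_R}\langle\lambda',c(z)\rangle,\qquad\operatorname*{argmax}_{\mu'\in C^\circ\cap\mathbb B}\langle\mu',\Phi(\omega)+b_k\rangle,\qquad\operatorname*{argmax}_{M'\in\bar\partial\Phi(0)}\langle\mu,M'\omega\rangle,\qquad\Xi_{\mathcal K}(p,q).$$

By continuity and Lemma 3.1, this map of $\mathcal V$ into itself has a closed graph and nonempty convex values. Kakutani's theorem provides a fixed point $(\lambda_k,\mu_k,M_k,\xi_k)$. Pass to a convergent subsequence, and denote all limits by dropping the index.

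Lemma 4.1 applies. It shows that $\lambda\in\Lambda_0$, that $\omega_k\in\Omega\cap W$ for large $k$, and that $\omega_k/s_k\to(\Delta,H_\lambda\Delta+\xi^y)$.

By (4.5), the maximum defining $\mu_k$ is positive, so $\|\mu_k\|=1$. By (2.2) and the choice of $M_k$,

$$0<\langle\mu_k,\Phi(\omega_k)+b_k\rangle\le\langle\mu_k,M_k\omega_k\rangle+o(s_k)+s_k^2.$$

Divide by $s_k$ and pass to the limit. Since $\xi\in\Xi_{\mathcal K}(p,q)$,

$$0\le\langle\zeta,\Delta\rangle+\langle\gamma,H_\lambda\Delta+\xi^y\rangle=-\langle p,\Delta\rangle-\langle q,\xi\rangle\le-\operatorname{dist}\big((p,q),\mathcal Z(\mathcal K)\big)^2.$$

Thus $(p,q)\in\mathcal Z(\mathcal K)$. Lemma 3.3 with $P=T\times\mathbb R^m$ gives (4.6) for a face $Q$ of $N_D(\lambda^*)$. By (4.2), $Q$ is also a face of $N_D(\lambda)$.

Lemma 3.2 now yields $\eta\in\partial^2\sigma_D(0|\lambda)(B\gamma)$. Let $u\in\Lambda$ correspond to $\lambda$, and put

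$$\beta:=\nabla^2(h_0+\langle\lambda,\Theta\rangle)(\bar w)\,\nabla_yg(0)\gamma+\nabla\Theta(\bar w)^\top\eta.$$

Formula (2.3), applied to $h$, gives (1.4). The ordinary chain rule gives

$$H_\lambda^\top\gamma+J^\top\eta=\nabla_z\mathcal L(0,u)^\top\gamma+\nabla g(0)^\top\beta,$$

which proves (4.7). $\square$

## 5. M-stationarity in the conic and composite case.

**THEOREM 5.1** (Fritz John conditions without nondegeneracy). *Let $\bar z$ be a local optimal solution of $(P)$ satisfying (A1)–(A3). Then (1.3)–(1.5) hold for some $u\in\Lambda$ and some $(\kappa,\alpha,\beta,\gamma)$ with $\kappa\ge0$ and $(\kappa,\alpha,\gamma)\ne0$.*

*Proof.* Let $I_0$ be the set of active upper-level indices. In Theorem 4.2 take $X_0=\mathbb R^n$ and

$$\Phi(z,v):=\big(F(z)-F(\bar z),\ (G_j(x))_{j\in I_0},\ v\big),\qquad C:=\mathbb R_-\times\mathbb R_-^{I_0}\times\{0\},\qquad b_k:=(1/k,0,0).$$

Suppose $(z,v)\in\Omega$ is near $(\bar z,0)$ and $\Phi(z,v)+b_k\in C$. Then $z$ is feasible for $(P)$ by (4.1), and $F(z)<F(\bar z)$. Local optimality excludes this, so (4.5) holds.

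The resulting unit vector has the form $\mu=(\kappa,(\alpha_j)_{j\in I_0},\gamma)$, because the last component of $\Phi$ is $v$. Set $\alpha_j=0$ outside $I_0$. Clarke's sum rule turns (4.7) into (1.3). $\square$

For the qualified form we use a calmness condition that involves no lower-level multiplier. It requires a constant $\ell$ such that

$$F(z)+\ell\|v\|\ge F(\bar z)\qquad\text{for all }(z,v)\text{ near }(\bar z,0)\text{ with }x\in X,\ v\in\partial_y\psi(z). \tag{5.1}$$

**THEOREM 5.2** (M-stationarity without nondegeneracy). *Let $\bar z$ be a local optimal solution of $(P)$ satisfying (A1)–(A4).*

*(i) If (5.1) holds, then $\bar z$ is M-stationary at some $u\in\Lambda$, with $\|\gamma\|\le\ell$.*

*(ii) Condition (5.1) holds under (A5). In particular, it holds if $\psi(x,\cdot)$ is strongly convex with a modulus independent of $x$.*

*Proof.* (i) Apply Theorem 4.2 with $X_0=X$, $C=\mathbb R_-$, $b_k=1/k$, and

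$$\Phi(z,v):=F(z)-F(\bar z)+\ell\|v\|.$$

Condition (4.5) follows from (4.1) and (5.1). Here $\mu=1$, so $\zeta\in\bar\partial F(\bar z)$ and $\|\gamma\|\le\ell$. By Farkas' lemma, $T^\circ$ is generated by the active gradients $\nabla G_j(\bar x)$. Thus (4.7) gives (1.3) and (1.5) with $\kappa=1$.

(ii) Let $(z,v)$ be as in (5.1), and put $y':=\Pi_{S(x)}y$. Then

$$\sigma\|y-y'\|^2\le\psi(x,y)-\psi(x,y')\le\|v\|\,\|y-y'\|.$$

So $\|y-y'\|\le\|v\|/\sigma$, and $(x,y')$ is a feasible point near $\bar z$. Hence (5.1) holds with $\ell=\ell_F/\sigma$, where $\ell_F$ is a local Lipschitz constant of $F$. $\square$

Theorem 4.2 also gives a coderivative estimate with no second-order qualification condition.

**COROLLARY 5.3** (chain rule for the regular coderivative). *Assume (A1)–(A3) with $X=\mathbb R^n$. For every $\gamma\in\mathbb R^m$,*

$$\widehat D^*(\partial_y\psi)(\bar z|0)(\gamma)\subseteq\bigcup_{u\in\Lambda}\Big[\nabla_z\mathcal L(\bar z,u)^\top\gamma+\nabla g(\bar z)^\top\partial^2h(\bar w|u)\big(\nabla_yg(\bar z)\gamma\big)\Big].$$

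*Proof.* Let $\xi$ belong to the left side. By [21, Theorem 6.11], there is a $\mathcal C^1$ function $\Phi$ that is nonnegative on $\operatorname{gph}\partial_y\psi$ and has value $0$ and gradient $(-\xi,\gamma)$ at $(\bar z,0)$. Apply Theorem 4.2 with $C=\mathbb R_-$ and $b_k=1/k$. $\square$

**REMARK 5.4** (unbounded multiplier sets). Suppose $h$ is the indicator of a $\mathcal C^2$-cone reducible set $A$. Then (A3) can be replaced in this section by $\Lambda\ne\emptyset$ together with the error bound

$$\operatorname{dist}\big(y,\{y'\mid g(x,y')\in A\}\big)\le\text{const}\cdot\operatorname{dist}(g(z),A)\qquad\text{for }z\text{ near }\bar z.$$

Here $D=K^\circ$ for a closed convex cone $K$. Since $\Theta$ is a submersion, the right side is at most $\ell_1\operatorname{dist}(c(z),K)$ for some $\ell_1$. Choose $R>\max\{\|\lambda^*\|,\ \ell_1\|\nabla_ya(0)\|\}$.

Only the last step of Lemma 4.1 changes. Put $\rho_k:=\operatorname{dist}(c(z_k),K)$, and take $y_k'$ with $c(x_k,y_k')\in K$ and $\|y_k-y_k'\|\le\ell_1\rho_k$. Since $B^\top\lambda=-\nabla_ya(0)$,

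$$R\rho_k=\langle\lambda_k,c(z_k)\rangle\le\langle\lambda_k,c(z_k)-c(x_k,y_k')\rangle\le\big(\|\nabla_ya(0)\|+o(1)\big)\ell_1\rho_k.$$

Thus $\rho_k=0$ for large $k$, and again $\omega_k\in\Omega$.

## 6. M-stationarity for nonsmooth inequality constraints.

We now turn to the format of [9], where

$$S(x)=\arg\min_y\{g_0(x,y)\mid g_i(x,y)\le0,\ i=1,\dots,l\} \tag{6.1}$$

and $g_0,\dots,g_l$ are locally Lipschitz and convex in $y$. Here $\psi$ is $g_0$ plus the indicator of the constraints.

We call $g_i$ *reducible in $y$* at $\bar z$ if $g_i=a_i+\sigma_{D_i}\circ c_i$ near $\bar z$. We require that $D_i$ is compact and convex, that $a_i,c_i$ are $\mathcal C^2$, that $c_i(\bar z)=0$, and that $\nabla_yc_i(\bar z)$ is onto. Functions of class $\mathcal C^2$ qualify, with $c_i$ absent. No relation between different $c_i$ is required.

Theorem 5.4 of [9] rests on three hypotheses:

- a qualification condition for sums of coderivatives, which already fails when two of the functions equal $|y_1|$ plus a smooth term and $\bar y_1=0$;
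- a second-order lower-level constraint qualification;
- a Mangasarian–Fromovitz type condition that includes linear independence of the subgradients of the active constraints.

The next theorem obtains the same system without these three hypotheses, for reducible data and under (A4) and growth or calmness. It has $\bar\partial F$ where [9] has the basic subdifferential, which makes no difference if $F$ is subdifferentially regular.

**THEOREM 6.1** (M-stationarity in terms of the individual functions). *Let $\bar z$ be a local optimal solution of $(P)$ with lower level (6.1) and locally Lipschitz $F$. Let $g_0$ and the active $g_i$ be reducible in $y$ at $\bar z$. Assume Slater's condition at $\bar x$, (A4), and either (A5) or (5.1).*

*Then there exist $u_i\ge0$ and $t^i\in\partial_yg_i(\bar z)$ with $u_0=1$, $\sum_{i=0}^lu_it^i=0$, and $u_ig_i(\bar z)=0$ for $i\ge1$. Moreover, there are $\beta$, $\gamma$, and $\alpha$ satisfying (1.5) such that*

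$$0\in\bar\partial F(\bar z)+\sum_{j\in I}\alpha_j(\nabla G_j(\bar x),0)+\sum_{i=1}^l\beta_i\,\bar\partial g_i(\bar z)+\sum_{i=0}^lD^*(\partial_yg_i)(\bar z|t^i)(u_i\gamma), \tag{6.2}$$

*and, for $i\ge1$,*

$$\begin{aligned}&\beta_i=0&&\text{if }g_i(\bar z)<0,\\&\langle t^i,\gamma\rangle=0&&\text{if }u_i>0,\\&(\beta_i>0\ \wedge\ \langle t^i,\gamma\rangle>0)\ \vee\ \beta_i\langle t^i,\gamma\rangle=0&&\text{if }u_i=g_i(\bar z)=0.\end{aligned} \tag{6.3}$$

*Proof.* For an inactive constraint take $u_i=\beta_i=0$ and any $t^i\in\partial_yg_i(\bar z)$. So we may assume that all constraints are active. For $i\ge1$ put

$$E_i:=\{(w,\tau)\mid\sigma_{D_i}(w)+\tau\le0\},\qquad\text{so that}\qquad E_i^\circ=\{u_i(\lambda_i,1)\mid u_i\ge0,\ \lambda_i\in D_i\}.$$

Near $\bar z$ we have $\psi=a_0+\sigma_D\circ c$, where

$$D:=D_0\times\prod_{i\ge1}E_i^\circ,\qquad c:=\big(c_0,\ (c_i,a_i)_{i\ge1}\big).$$

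Write $\varphi_i:=a_i+\langle\lambda_i,c_i\rangle$ and $t^i:=\nabla_y\varphi_i(\bar z)$. Then $t^i\in\partial_yg_i(\bar z)$ and $\nabla\varphi_i(\bar z)\in\bar\partial g_i(\bar z)$. The set $\Lambda_0$ is described by $\sum_iu_it^i=0$. It is nonempty and compact by Slater's condition.

As in the proof of Theorem 5.2, we obtain (4.6) with $\zeta\in\bar\partial F(\bar z)$. In that relation,

$$H_\lambda^\top\gamma=\sum_{i=0}^l\nabla^2\varphi_i(\bar z)(0,u_i\gamma).$$

If $u_i=0$, we are still free to choose $\lambda_i\in D_i$. The face $Q$ is a product of faces $Q_i$, and the blocks $(\eta_i,r_i)$ of $(\eta,-B\gamma)$ belong to $\mathcal Z(Q_i)$.

For $i=0$, Lemma 3.2 and (2.3) give the term $D^*(\partial_yg_0)(\bar z|t^0)(\gamma)$. For $i\ge1$, the set $Q_i$ is a face of $E_i$, and there are two cases.

*Case 1: $Q_i=E_i$.* Then $u_i=0$, because $E_i$ has interior points. By (3.1), $\eta_i\in E_i^\circ$, so we can choose $\lambda_i$ with $\eta_i=\beta_i(\lambda_i,1)$ and $\beta_i\ge0$. Also by (3.1), $\beta_i\langle t^i,\gamma\rangle=-\langle\eta_i,r_i\rangle\ge0$. This gives (6.3). The block contributes $\beta_i\nabla\varphi_i(\bar z)$ to (4.6), and $0\in D^*(\partial_yg_i)(\bar z|t^i)(0)$.

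*Case 2: $Q_i\ne E_i$.* Then $Q_i\subseteq E_i\cap(\lambda_i,1)^\perp$. This holds for the given $\lambda_i$ if $u_i>0$, and for a suitable $\lambda_i$ otherwise. Put $A_iw:=(w,-\langle\lambda_i,w\rangle)$. Then $E_i\cap(\lambda_i,1)^\perp=A_iN_{D_i}(\lambda_i)$, so $Q_i=A_iQ_i'$ for a face $Q_i'$ of $N_{D_i}(\lambda_i)$.

The vector $r_i$ lies in the range of $A_i$, which says that $\langle t^i,\gamma\rangle=0$. This gives (6.3). Furthermore, $(A_i^\top\eta_i,\ -\nabla_yc_i(\bar z)\gamma)\in\mathcal Z(Q_i')$. By (3.1) and Lemma 3.2,

$$A_i^\top\eta_i\in\partial^2\sigma_{D_i}(0|\lambda_i)\big(u_i\nabla_yc_i(\bar z)\gamma\big).$$

Let $\beta_i$ be the last coordinate of $\eta_i$. The block contributes

$$\beta_i\nabla\varphi_i(\bar z)+\Big[\nabla^2\varphi_i(\bar z)(0,u_i\gamma)+\nabla c_i(\bar z)^\top A_i^\top\eta_i\Big]$$

to (4.6). By (2.3), the bracket belongs to $D^*(\partial_yg_i)(\bar z|t^i)(u_i\gamma)$.

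Adding the blocks proves (6.2). $\square$

## 7. Examples.

### 7.1. The multiplier cannot be prescribed.

Let $\Sigma_d$ be the set of positive semidefinite $d\times d$ matrices of trace one, with $d\ge2$. Fix any $U^*\in\Sigma_d$ and put $A^*:=I+U^*$, where $I$ is the identity matrix. For $x\in\mathbb R$ and $Y\in\mathbb R^{d\times d}$, let

$$\psi(x,Y):=\tfrac12\|Y\|_F^2-x\langle A^*,Y\rangle+\lambda_{\max}\big(\tfrac12YY^\top\big),\qquad F(x,Y):=\langle A^*,Y-xI\rangle+x^2.$$

The lower level is strongly convex, and $\mathcal L(x,Y,U)=(I+U)Y-xA^*$. Hence $S(x)=\{xI\}$, and the origin is the unique solution of $(P)$. There, $\Lambda=\Sigma_d$ and $\nabla g=0$.

With $A:=I+U$, condition (1.3) with $\kappa=1$ reduces to $\langle A^*,A^{-1}A^*\rangle=\operatorname{tr}A^*$. Since $\operatorname{tr}A=\operatorname{tr}A^*$, this is equivalent to

$$\langle A^*-A,\ A^{-1}(A^*-A)\rangle=0.$$

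So $U^*$ is the only multiplier at which the origin is M-stationary. It need not be an extreme point of $\Lambda$.

The example also shows that Corollary 5.3 is false for the limiting coderivative. At $\gamma=0$ its right side is $\{0\}$. The coderivative criterion [21, Theorem 9.40] would then give $\partial_Y\psi$ the Aubin property at the origin. This is impossible, since the map is single-valued on a dense set but equals $x(\Sigma_d-U^*)$ at $(x,xI)$.

The next result shows that locating the multiplier can amount to solving an arbitrary fixed point problem. Letting $\varepsilon\downarrow0$ in it recovers Brouwer's theorem from Theorem 5.2.

**PROPOSITION 7.1** (stationary multipliers as fixed points). *Let $\phi$ be a continuous self-map of the unit simplex $\Sigma\subset\mathbb R^d$, and let $0<\varepsilon<1$. There is an instance of $(P)$ with a global solution at which (A1)–(A5) hold and $\Lambda=\Sigma$, and which is M-stationary at $u$ only if $\|u-\phi(u)\|_1\le3\varepsilon$.*

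*Proof.* Let $\mathbf 1$ be the vector of ones. Consider the closed span in $C(\Sigma)$ of the functions $u\mapsto1/\langle w,u\rangle$, where $w$ has positive entries. It contains their derivatives with respect to $w$ at $w=\mathbf 1$, and hence all monomials. So it equals $C(\Sigma)$.

We can therefore choose finitely many positive vectors $w^j$ and vectors $e^j\perp\mathbf 1$ such that $\varrho(u):=\sum_je^j/\langle w^j,u\rangle$ satisfies

$$\big\|\varrho(u)-u+(1-\varepsilon)\phi(u)+\varepsilon\mathbf 1/d\big\|_1\le\frac{\varepsilon}{2d}\qquad(u\in\Sigma).$$

The leader chooses $(x_0,x)\in\mathbb R\times\mathbb R^d$ with $x\perp\mathbf 1$ and $\|x\|_\infty\le x_0$. Put $F:=\sum_jy_j$ and, for a constant $M>0$,

$$\psi:=\max_i\Big\{Mx_0x_i+\tfrac12\sum_jw^j_iy_j^2\Big\}-\sum_jy_j\langle e^j,x\rangle.$$

If $u$ is a lower-level multiplier, then $y_j=\langle e^j,x\rangle/\langle w^j,u\rangle$, so $F=\langle\varrho(u),x\rangle$. The terms $\frac12\sum_jw_i^jy_j^2$ are at most $\ell_2\|x\|_\infty^2$, with $\ell_2$ independent of $M$. Since $u$ is supported on the maximizing indices, $\langle u,x\rangle\ge\max_ix_i-\ell_2\|x\|_\infty/M$. Also $\max_ix_i\ge\|x\|_\infty/d$. For $M\ge2d\ell_2/\varepsilon$ this gives

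$$F\ge\varepsilon\max_ix_i-\Big(\frac{\ell_2}{M}+\frac{\varepsilon}{2d}\Big)\|x\|_\infty\ge0.$$

So the origin is a global solution, and there $\Lambda=\Sigma$ and $\nabla g=0$. M-stationarity at $u$ says that $\langle\varrho(u),x\rangle\ge0$ for all $x\perp\mathbf 1$. Hence $\varrho(u)=0$, and the estimate follows. $\square$

### 7.2. Reducibility cannot be dropped.

For a small rational $\epsilon>0$, define on $\mathbb R^2$

$$r(y):=\big(|y_1|^{2+2\epsilon}+y_2^2\big)^{1/(2+2\epsilon)},\qquad w(y):=y_2\,r(y)^{-\epsilon},\qquad\vartheta_\pm(y):=y_1^2\pm y_1w(y)+w(y)^2,$$

with $w(0):=0$. These functions are semialgebraic, and $\mathcal C^2$ away from $0$. On the curve $r=1$, the first and second derivatives of $r^{-\epsilon}$ are $O(\epsilon)$. Therefore

$$\nabla^2\vartheta_\pm=\begin{pmatrix}2&\pm1\\\pm1&2\end{pmatrix}+O(\epsilon)\qquad\text{on }\{r=1\}.$$

Fix $\epsilon<1$ so small that these Hessians are positive definite and the $(1,1)$ entries of their inverses lie in $[3/5,3/4]$.

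For $y^t:=(ty_1,t^{1+\epsilon}y_2)$ we have $\vartheta_\pm(y^t)=t^2\vartheta_\pm(y)$. With $V_t:=\operatorname{diag}(1,t^{-\epsilon})$, this gives

$$\nabla\vartheta_\pm(y^t)=tV_t\nabla\vartheta_\pm(y),\qquad\nabla^2\vartheta_\pm(y^t)=V_t\,\nabla^2\vartheta_\pm(y)\,V_t.$$

So $\vartheta_\pm$ are $\mathcal C^1$ and convex on $\mathbb R^2$, and strongly convex near $0$. The inverse of $\nabla\vartheta_\pm$ is Lipschitz near $0$. Its generalized Jacobian at $0$ consists of matrices $\operatorname{diag}(k,0)$ with $k\in[3/5,3/4]$. The coderivative of a Lipschitz map is contained in its transposed generalized Jacobian, so

$$\xi\in\partial^2\vartheta_\pm(0|0)(\gamma_1,\gamma_2)\quad\Longrightarrow\quad\gamma_2=0\ \text{ and }\ \xi_1=\gamma_1/k\ \text{ for some }k\in[3/5,3/4]. \tag{7.1}$$

Now take $X=\mathbb R$, $y\in\mathbb R^3$, and

$$g_0:=\vartheta_+(y_1,y_2)+y_3-xy_1,\qquad g_1:=\vartheta_-(y_1,y_2)-y_3,\qquad F:=4y_1-x+x^2.$$

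We have the identity

$$g_0+x^2/8=-g_1+2(y_1-x/4)^2+2w(y)^2.$$

It shows that $S(x)=\{(x/4,0,x^2/16)\}$. It also gives (A5), because $|w(y)|\ge|y_2|$ and $\vartheta_-$ is Lipschitz near $0$. The origin is the unique solution of $(P)$. Slater's condition and even linear independence hold there, with $u_1=1$.

The $x$-component of (6.2) forces $\gamma_1=-1$. By (7.1), the $y_1$-component then requires $4=1/k_++1/k_-$. But the right side is at most $10/3$. Thus Theorem 6.1 fails for general convex data.

### 7.3. Smoothness of the upper-level constraints matters.

Let

$$\psi:=\tfrac12y^2-y+\sqrt{y^2+x_2^2},\qquad F:=x_1+y,\qquad G:=|x_1|^{5/4}-x_2.$$

The lower-level solution satisfies $y^3\sim x_2^2/2$ as $x_2\to0$. On $X$ it is therefore at least a positive multiple of $|x_1|^{5/6}$ near the origin. So the origin is a local solution.

Assumptions (A1)–(A3) and (A5) hold, and $G$ is convex and $\mathcal C^1$ with $\nabla G(0)\ne0$. Yet the $x_1$-component of (1.3) gives $\kappa=0$. Hence $\mathcal C^2$ cannot be weakened to $\mathcal C^1$ in (A4).

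## 8. Conclusion and extensions.

For reducible convex lower-level problems satisfying Robinson's condition, degeneracy does not obstruct M-stationarity of the KKT reformulation. The Fritz John form always holds at some multiplier. The qualified form holds under (A4) together with quadratic growth or the multiplier-free condition (5.1).

The fixed point argument does not use symmetry of $\nabla_y\mathcal R$. So Theorem 4.2 remains valid when $\nabla_yf$ is replaced by any $\mathcal C^1$ map, as in programs with equilibrium constraints, provided $\Lambda$ is nonempty and compact. The proof of Theorem 5.1 also allows coupling constraints $G_j(x,y)\le0$, if $\psi(x,\cdot)$ is convex for all $x$ near $\bar x$.

We have not obtained these conditions with the basic subdifferential of a nonregular upper-level objective. The proof also gives no efficient method for finding the multiplier, and Proposition 7.1 shows that any general method must be able to find approximate Brouwer fixed points.
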